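# Simultaneous Gradient Flows versus the EM Algorithm on a Boltzmann Machine with One Hidden Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiwara and Amari proposed to train a Boltzmann machine by two simultaneous gradient flows, and expected this to be much faster than the EM algorithm. We determine the speed of both methods for a machine with one hidden unit and $n$ mutually unconnected visible units, trained on the strings $1^j0^{n-j}$ from a monotone initial profile. In the limit $n\to\infty$, the excess divergence per unit decays along the flow as $O(t^{-4+\varepsilon})$, and the exponent 4 cannot be improved. From the same profile, unless it is balanced, EM needs $2^{2^{(s+o(1))n}}$ iterations to reach a small fixed excess, with an explicit $s>0$.

*Keywords*: information geometry, gradient flow, EM algorithm, Boltzmann machine

## 1 Introduction

Learning with hidden units amounts to minimizing the divergence between a mixture family and an exponential family. The EM algorithm (Dempster *et al.* [1]) does this by projecting onto the two families in turn (Csiszár and Tusnády [2], Amari *et al.* [3], Neal and Hinton [4]). Fujiwara and Amari [5, Section 5.2] let the two points move at the same time, each along its Fisher gradient. They expected this two body dynamics to converge much faster than EM, but gave no estimate. A Wasserstein counterpart was later developed by Kuntz *et al.* [6].

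Several obstacles to EM are known, including bad local maxima (Jin *et al.* [7]), singular optima (Dwivedi *et al.* [8]), and a saddle with exponentially weak instability [9]. Its hard version, $k$-means, can take exponential time (Vattani [10]). For the model considered here, Zhang *et al.* [11] showed that EM leaves certain boundary regions at a geometric rate, while Euclidean gradient descent can be trapped. Our lower bound uses the idea that the time spent on one plateau can lengthen the next. This idea appears in Du *et al.* [12] and in Anagnostides *et al.* [13], who obtain a doubly exponential bound for fictitious play along a path of exponential length. In our example there are only linearly many plateaus, but the waiting time is roughly squared at each.

In this paper, we show that the flow of [5] can approach the global optimum in bounded time while EM, started at the same point, needs doubly exponentially many iterations. The machine has one hidden unit and no connections among its visible units. The data form a Guttman scale, and the initial state is monotone. We find the optimal decay exponent of the flow in the limit of large machines, and the exact constant in the top exponent for EM. We know of no earlier separation between this flow and EM.

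## 2 Two Body Dynamics with One Hidden Unit

We first write both methods in coordinates. Let $B$ be the set of positive distributions of $(x,h)\in\{0,1\}^n\times\{0,1\}$ under which $x_1,\dots,x_n$ are independent given $h$. It is the exponential family with statistics $h,x_i,hx_i$, and has coordinates

$$\pi=p(h=0),\qquad a_i=p(x_i=1\mid h=0),\qquad b_i=p(x_i=0\mid h=1).$$

Let $Q$ be the uniform distribution on the $N=n+1$ strings $x^{(j)}=1^j0^{n-j}$, $0\le j\le n$. The mixture family $E_Q$ consists of the distributions

$$q_r(x^{(j)},0)=r_j/N,\qquad q_r(x^{(j)},1)=(1-r_j)/N,\qquad r\in(0,1)^N.$$

Write $K$ for the Kullback–Leibler divergence and $p_V$ for the visible marginal of $p$. We measure progress by the *excess*

$$\mathcal E(p)=\frac1N\Big\{K(Q,p_V)-\inf_{p'\in B}K(Q,p'_V)\Big\}.$$

The posterior log odds of $h=0$ given $x^{(j)}$ are

$$\lambda_j=\operatorname{logit}\pi-\sum_{i\le j}v_i+\sum_{i>j}\bar v_i,\qquad v_i=\log\frac{1-b_i}{a_i},\quad \bar v_i=\log\frac{1-a_i}{b_i}.\tag{2.1}$$

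Thus $\lambda_{i-1}-\lambda_i$ is the connection weight $w_i=v_i+\bar v_i$.

Let $\sigma$ be the inverse of logit. For fixed $p$, the minimum of $K(q_r,p)$ is $K(Q,p_V)$, attained at $r=\sigma(\lambda)$. For fixed $q_\xi$, the minimum is attained at the point $p_\xi\in B$ with the same expectations of $h,x_i,hx_i$. Put $J(\xi)=K(q_\xi,p_\xi)$, and let $\lambda(\xi)$ be the log odds of $p_\xi$. The EM algorithm is

$$\xi^{k+1}=S\xi^k,\qquad S\xi=\sigma(\lambda(\xi)),\qquad p^k=p_{\xi^k}.\tag{2.2}$$

The dynamics [5, Eq. (5.3)] is the Fisher gradient flow of $K(q,p)$ on $E_Q\times B$. In the expectation coordinates $\eta$ of $B$, it reads $\dot\eta=\eta(p_r)-\eta$, and $\eta(p_r)$ is affine in $r$. On $E_Q$, put $u=\operatorname{logit}r$. Then $\partial K/\partial r_j=(u_j-\lambda_j)/N$, and the metric is diagonal with entries $1/(Nr_j(1-r_j))$. The solution starting at $(q_{\xi^0},p_{\xi^0})$ is therefore $q(t)=q_{r(t)}$, $p(t)=p_{\xi(t)}$, where

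$$\dot\xi=r-\xi,\qquad \dot u=\lambda(\xi)-u,\qquad r=\sigma(u),\qquad \xi(0)=r(0)=\xi^0.\tag{2.3}$$

Next, we introduce notation for large $n$. We identify a vector $\xi$ with the function equal to $\xi_j$ on $[j/N,(j+1)/N)$. We write $\|\cdot\|$ for the $L^1$ norm, $I_x$ for the indicator of $[0,x)$, and $H$ for the binary entropy. For $\xi:[0,1]\to[0,1]$ with mean $\pi\in(0,1)$, put

$$a(y)=\frac1\pi\int_y^1\xi,\qquad b(y)=\frac1{1-\pi}\int_0^y(1-\xi),\qquad F(\xi)=\int_0^1\{\pi H(a)+(1-\pi)H(b)\}\,dy.$$

The coordinates of $p_\xi$ are $\pi$, $a(i/N)$ and $b(i/N)$. Define the functions $v,\bar v$ and $w=v+\bar v$ from $a,b$ as in (2.1). If $\xi^-(y)$ and $\xi^+(y)$ are the means of $\xi$ over $[0,y]$ and $[y,1]$, then

$$v=\operatorname{logit}\pi-\operatorname{logit}\xi^+,\qquad \bar v=\operatorname{logit}\xi^--\operatorname{logit}\pi.\tag{2.4}$$

Call $\xi:[0,1]\to(0,1)$ *admissible* if it is nonincreasing and not constant on $(0,1)$. In this case $v,\bar v$ are bounded and positive on $(0,1)$. Hence

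$$\Lambda_\xi(x)=-\int_0^xv+\int_x^1\bar v$$

is strictly decreasing, with a unique zero $\kappa(\xi)\in(0,1)$. We call $\xi$ *balanced* if $\kappa(\xi)=1/2$.

Suppose that vectors $\xi^{(N)}$ converge in $L^1$ to an admissible $\xi$ and stay uniformly away from 0 and 1. The functions (2.4) then converge boundedly and locally uniformly on $(0,1)$, so

$$\max_j\big|\lambda_j(\xi^{(N)})/N-\Lambda_\xi(j/N)\big|\to0,\qquad S\xi^{(N)}\to I_{\kappa(\xi)}.\tag{2.5}$$

**Lemma 1** *The functional $F$ is Hölder continuous of order $1/2$ in $L^1$, and*

$$\tfrac14+(\pi-\tfrac12)^2\le F(\xi)\le\tfrac12.$$

*Equality holds on the left for $\xi=I_\pi$, and on the right exactly for almost everywhere constant $\xi$. Uniformly in $\xi\in(0,1)^N$, we have $J(\xi)/N=F(\xi)+o(1)$ and*

$$F(S\xi)-\tfrac14-o(1)\le\mathcal E(p_\xi)\le F(\xi)-\tfrac14+o(1).\tag{2.6}$$

**Proof** We have $\pi H(a)=g(\pi a)+g(\pi-\pi a)-g(\pi)$ with $g(z)=-z\log z$, and similarly for $b$. So the integrand of $F$ is uniformly Hölder continuous in both $\xi$ and $y$.

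Since $|a'|\le1/\pi$, we have $\int H(a)\,dy\ge\pi\int_0^1H=\pi/2$, with equality for $I_\pi$. Together with the same estimate for $b$, this gives the lower bound. The upper bound follows from the strict concavity of $H$ and the identity $\pi a+(1-\pi)(1-b)=1-y$.

By moment matching, $J(\xi)$ is the entropy of $p_\xi$ minus that of $q_\xi$. Thus

$$J(\xi)=\sum_i\{\pi H(a_i)+(1-\pi)H(b_i)\}+O(\log N)=NF(\xi)+o(N).$$

In particular, $\inf_BK(Q,p_V)=\inf J=N/4+o(N)$. Now (2.6) follows from $J(S\xi)\le K(Q,(p_\xi)_V)\le J(\xi)$. □

From now on we fix an admissible profile $f$ and start both methods at $\xi^0_j=f(j/n)$. We take $n$ large. The letters $c,C$ denote positive constants independent of $n$ and of time. All equations are invariant under the reflection $\xi(y)\mapsto1-\xi(1-y)$.

## 3 Speed of the Simultaneous Flow

In this section, we show that the flow acts by moving a front toward the middle of the data.

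**Theorem 1** *For every admissible $f$ and every $\varepsilon>0$, there is a constant $C$ such that*

$$\limsup_{n\to\infty}\mathcal E(p(t))\le Ct^{-4+\varepsilon}\qquad(t\ge1).$$

*Conversely, let $0<x_0<1/2$, and let $f=1-\delta$ on $[0,x_0]$ and $f=\delta$ on $(x_0,1]$. If $\delta>0$ is small enough, then $\kappa(f)<1/2$ and, for some $c>0$,*

$$\liminf_{n\to\infty}\mathcal E(p(t))\ge ct^{-4}\qquad(t\ge1).$$

**Proof** *The limiting equation.* By (2.3),

$$\xi(t)=e^{-t}\xi^0+\int_0^te^{s-t}r(s)\,ds,\qquad u(t)=e^{-t}u(0)+\int_0^te^{s-t}\lambda(\xi(s))\,ds.$$

Hence the solution exists for all time, and

$$ce^{-t}\le\xi(t)\le1-ce^{-t}.\tag{3.1}$$

As long as all $w_i$ are positive, the vectors $u$, $r$ and $\xi(t)-e^{-t}\xi^0$ are nonincreasing in $j$. Then $\xi(t)$ is nonincreasing and nonconstant, so by (2.4) no $w_i$ can reach zero. These properties therefore hold for all $t$.

The curves $\xi(t)$ are 1-Lipschitz in $L^1$ and lie in the compact set of nonincreasing functions into $[0,1]$. Thus any sequence $n\to\infty$ has a subsequence along which they converge locally uniformly to a curve $\xi_t$ of admissible profiles. Put $\Lambda(t,x)=\Lambda_{\xi_t}(x)$.

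By (2.5), $u(t)/N$ converges to $\int_0^te^{s-t}\Lambda(s,\cdot)\,ds$. For $t>0$ this function is strictly decreasing and has a unique zero $\rho(t)$, which is continuous in $t$. Consequently $r(t)\to I_{\rho(t)}$, and

$$\xi_t=e^{-t}f+\int_0^te^{s-t}I_{\rho(s)}\,ds,\qquad \int_0^te^{s-t}\Lambda(s,\rho(t))\,ds=0.\tag{3.2}$$

We use the first formula to define $\xi_t$ at every point.

Since $K$ decreases along the flow, $J(r(t))\le J(\xi^0)$, and so $F(I_{\rho(t)})\le F(f)<1/2$. By Lemma 1 and (3.2), both $\rho(t)$ and the mean of $\xi_t$ lie in $[\gamma,1-\gamma]$, where

$$\gamma=\tfrac12\Big(\tfrac12-\sqrt{F(f)-\tfrac14}\Big)>0.$$

By (2.5) and (2.6), every limit point $\mathcal E_t$ of $\mathcal E(p(t))$ along the subsequence satisfies

$$(\kappa(\xi_t)-\tfrac12)^2\le\mathcal E_t\le F(\xi_t)-\tfrac14.\tag{3.3}$$

It suffices to estimate these two quantities with constants independent of the subsequence. We do so using Lemma 2 below.

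*The upper bound.* Let $0<\beta_1<\beta_0<1/2$ and $0<\theta<2\chi\le2$. Suppose that, for all $t\ge T_0$,

$$\rho(t)\le\tfrac12+\beta_1,\qquad 1-b_t(\tfrac12+\beta_0)\ge\chi,$$

where $b_t$ belongs to $\xi_t$. We claim that, for $T\ge T_0$ large enough,

$$\rho(t)<\phi(t):=\tfrac12+\beta_0(T/t)^\theta\qquad(t\ge T).\tag{3.4}$$

Otherwise, let $t>T$ be the first time of equality, and put $\beta=\phi(t)-1/2$. Then $\beta_0t^{-2}\le\beta\le\beta_1$. The second inequality implies $t-2\sqrt t\ge T$ for large $T$.

Let $h$ be the maximum of $|\phi'|$ on $[t-2\sqrt t,t]$. With $o(1)$ referring to $T\to\infty$, we have

$$h=(\theta+o(1))\beta/t,\qquad \log(1/h)\le C\log t,\qquad e^{-\sqrt t}\le h.$$

Take $s\in[t-\sqrt t,t]$ and $z>0$. The front $\rho$ has not exceeded $\phi(s)+z$ during the time interval of length $\min(z/h,\sqrt t)$ ending at $s$. Hence (3.2) gives

$$\xi_s(\phi(s)+z)\le\max(e^{-z/h},h).$$

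Apply Lemma 2(i) at $\phi(s)$. Then apply Lemma 2(ii), with (3.1), to the interval $[\phi(t),\phi(s)]$, whose length is at most $h(t-s)$. We obtain

$$\Lambda(s,\phi(t))\le-2\chi\beta+Ch\log t+h(t-s)(t+C\log t).$$

For $s<t-\sqrt t$ we use $|\Lambda|\le Ct$, which follows from (2.4) and (3.1). These times contribute $O(te^{-\sqrt t})=o(\beta)$ to the second integral in (3.2). That equation therefore gives

$$0\le(\theta-2\chi+o(1))\beta,$$

a contradiction. This proves (3.4).

First take $\beta_1=1/2-\gamma$, $\beta_0=1/2-\gamma/2$ and $\chi=\gamma/2$. This is allowed because $b_t$ is convex, so that $b_t(x)\le x$. The claim and its reflection show that $\rho(t)\to1/2$ and $\xi_t\to I_{1/2}$, uniformly over all subsequences.

Now $b_t(1/2+\beta_0)\to2\beta_0$ for each $\beta_0$. We may thus apply the claim again with $\beta_0$ arbitrarily small, $\beta_1=\beta_0/2$ and $\chi=1-3\beta_0$. It follows that $|\rho(t)-1/2|\le Ct^{-\theta}$ for every $\theta<2$.

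By (3.2), for large $t$ the profile $\xi_t$ is within $e^{-t/2}$ of a profile $\zeta$ equal to 1 to the left of $1/2-\beta$ and to 0 to the right of $1/2+\beta$, where now $\beta=Ct^{-\theta}$. Outside this middle interval, the functions $a,b$ of $\zeta$ agree with those of the indicator having the same mean. Inside it, all these functions are $O(\beta)$. Lemma 1 gives

$$F(\xi_t)-\tfrac14\le C\beta^2\log(1/\beta)+Ce^{-t/4}.$$

With (3.3), this proves the upper bound.

*The lower bound.* Write $\delta=e^{-T}$ and $\beta_0=(1/2-x_0)/2$. Since $F(f)\to F(I_{x_0})<1/2$ as $T\to\infty$, the number $\gamma$ stays bounded below. The constants in the following estimates thus depend only on $x_0$.

Suppose that $x\le1/2$ and $\xi_s\le h\le1/2$ on $(x,1]$. By (2.4), $w\ge\log(1/h)-C$ on that interval. Together with Lemma 2(i), this gives

$$\Lambda(s,y)\le1-2y+Ch\log(1/h)-\{\log(1/h)-C\}(y-x)\qquad(y\ge x).\tag{3.5}$$

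Choose $t_1\in(0,1/4)$ so that the right side is negative for $h=2t_1$, $x=x_0$ and $y=x_0+\beta_0/2$. If $\delta\le t_1$ and $s\le t_1$, then $\xi_s\le2t_1$ on $(x_0,1]$. Hence $\rho<x_0+\beta_0/2$ on $(0,t_1]$.

Next, let $\phi$ be nondecreasing with values in $[x_0,1/2]$, and suppose that $\rho$ first reaches $\phi$ from below at time $t$. For $s\le t$ we then have $\xi_s=e^{-s-T}$ on $(\phi(s),1]$. With $\tau=t+T$, equations (3.2) and (3.5) imply

$$\int_0^te^{s-t}(s+T-C)\{\phi(t)-\phi(s)\}\,ds\le1-2\phi(t)+C\tau^2e^{-\tau}.\tag{3.6}$$

We use this twice, with $T$ large.

First take $\phi(t)=x_0+\frac12\beta_0(1+t/\sqrt T)$ on $[0,\sqrt T]$. For $t\ge t_1$, the left side of (3.6) is at least $c\sqrt T$, while the right side is bounded. So no contact occurs, and $\rho<1/2-\beta_0$ on $(0,\sqrt T]$.

Then take $\phi(t)=1/2-\beta(t)$ with $\beta(t)=\beta_0(1+2t/T)^{-2}$. A first contact must have $t>\sqrt T$, so $\tau\le t+t^2$. By concavity, $\phi(t)-\phi(s)\ge\phi'(t)(t-s)$. The left side of (3.6) is therefore at least

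$$(\tau-C)\phi'(t)=2\beta(t)\,\frac{t+T-C}{t+T/2}\ge2\beta(t)+\beta_0\tau^{-3}.$$

This exceeds the right side. Hence $\rho(t)<1/2-\beta(t)$ for all $t>0$.

Finally, (3.5) with $s=t$, $x=1/2-\beta(t)$ and $h=e^{-\tau}$ shows that $\Lambda(t,1/2-\beta(t)/2)<0$. Thus $\kappa(\xi_t)<1/2-\beta(t)/2$ for all $t\ge0$, and (3.3) completes the proof. □

**Lemma 2** *Let $\xi$ be admissible with mean $\pi\ge\gamma$, and let $0<h\le1/2$.*

*(i) If $0<x<1$ and $\xi(y)\le\max(e^{-(y-x)/h},h)$ for $y>x$, then, with $C$ depending only on $\gamma$,*

$$\Lambda_\xi(x)\le(1-2x)(1-b(x))+Ch\log(1/h).$$

*(ii) If $\varepsilon\le\xi\le1-\varepsilon$, then $\Lambda_\xi$ varies by at most $\Delta\{\log(1/(\varepsilon h))+3\}+h$ on any interval of length $\Delta$.*

**Proof** (i) We use two elementary estimates:

$$-\int_0^1\log(1-zs)\,ds=\sum_{k\ge1}\frac{z^k}{k(k+1)}\le z\quad(0\le z\le1),$$

$$\int_0^1\log(1+Ch/s)\,ds=O(h\log(1/h)).$$

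Put $b_*=b(x)$. Both $a$ and $b$ are convex, and $a(x)\le2h/\gamma$. On $[0,x]$ we thus have $a(y)\le1-y/x+2h/\gamma$ and $b(y)\le b_*y/x$. It follows that

$$-\int_0^xv\le-x+xb_*+O(h\log(1/h)).$$

Let $\omega(z)\le1$ be the mean of $1-\xi$ on $[x,x+z]$. We have $1-\xi(y)\ge(1-h)(1-e^{-(y-x)/h})$. Integrating, and using $1-e^{-s}\le2s/(2+s)$, gives $\omega(z)\ge(1-h)z/(z+2h)$. Moreover,

$$b(x+z)=b_*+(1-b_*)\frac{z\,\omega(z)}{(1-x)\,\omega(1-x)}\ge\omega(z)\Big\{b_*+(1-b_*)\frac z{1-x}\Big\}.$$

Since $\bar v\le-\log b$, we get

$$\int_x^1\bar v\le(1-x)(1-b_*)+O(h\log(1/h)).$$

Adding the two bounds proves (i).

(ii) Choose $m\in[0,1]$ with $\xi\ge1/2$ to its left and $\xi\le1/2$ to its right. Both $\xi^+(y)$ and $1-\xi^-(y)$ are at least $\varepsilon$, and one of them is at least $|y-m|/2$. By (2.4),

$$w(y)\le\log(1/\varepsilon)+\log(2/|y-m|).$$

The integral of this over an interval of length $\Delta$ is at most $\Delta\log(4e/(\varepsilon\Delta))$. It remains to use $\Delta\log(h/\Delta)\le h$. □

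## 4 Speed of the EM Algorithm

The bound (3.1) prevents the flow from making small probabilities much smaller than $e^{-t}$. EM has no such bound. While it increases one small probability, it drives the next one far closer to zero.

**Theorem 2** *Let $f$ be admissible and $d=|\kappa(f)-1/2|$. If $k=k(n)\ge2$ satisfies $n^{-1}\log_2\log_2k\to s\in[0,\infty)$, then*

$$\lim_{n\to\infty}\mathcal E(p^k)=\big(\max\{d-s,0\}\big)^2.$$

**Proof** The sequence $\mathcal E(p^k)$ is nonnegative and nonincreasing. If $d=0$, then (2.5) and (2.6) already give $\mathcal E(p^1)\to0$. If $d>0$, monotonicity reduces the assertion to the case $s<d$. By reflection we may assume $\kappa=\kappa(f)<1/2$.

Fix $0<\varepsilon<d-s$ and put $j^*=\lfloor(1/2-\varepsilon)N\rfloor$. For $k\ge1$, define

$$\ell_j^k=-\operatorname{logit}\xi_j^k,\qquad m_k=\#\{j:\ell_j^k<0\}.$$

By (2.5), $m_1/N\to\kappa$ and $|\ell_j^1|\le CN$. Lemma 3 below gives

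$$\ell_j^k-\ell_{j-1}^k\ge c,\qquad \|\xi^k-I_{m_k/N}\|\le C/N.\tag{4.1}$$

It also shows that, whenever $m_k\le j\le j^*$, we have $m_{k+1}\ge m_k$ and

$$\sum_{i=m_k}^j\ell_i^k-N\le\ell_j^{k+1}\le\sum_{i=m_k}^j(\ell_i^k+3\log N)-\varepsilon N.\tag{4.2}$$

All terms in these sums are nonnegative.

For $m_1\le j\le j^*$, let $t_j$ be the first $k$ with $\ell_j^k<0$, and let $M_j=\sup_{1\le k<t_j}\ell_j^k$. Put $t_{m_1-1}=1$ and $M_{m_1-1}=0$.

We first bound $t_j$ from above. For $k<t_{j-1}$, each step increases $\ell_j$ by at most $N(M_{j-1}+3\log N)$. For $t_{j-1}\le k<t_j$ we have $m_k=j$, and each step decreases $\ell_j$ by at least 1. Hence

$$M_j\le CN+t_{j-1}N(M_{j-1}+3\log N),\qquad t_j\le t_{j-1}+M_j+1.$$

Thus $Y_j=\max(t_j,M_j,N)$ is finite and satisfies $3NY_j\le(3NY_{j-1})^2$. This gives

$$\log_2\log_2t_j\le j-m_1+O(\log\log N).\tag{4.3}$$

For the lower bound, put $j_0=m_1+\lceil C'\sqrt N\rceil$ with $C'$ large. By (4.1) and (4.2),

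$$M_{j_0}\ge\ell_{j_0}^2\ge\tfrac c2(j_0-m_1)^2-N\ge16N.$$

Suppose that $M_j=\ell_j^k\ge16N$ with $k<t_j$. By (4.2), $\ell_j$ decreases by at most $N$ per step while it is nonnegative. It therefore stays at least $M_j/2$ at the times $k,\dots,k+\lfloor M_j/(2N)\rfloor$. In particular, $t_j\ge M_j/(2N)$.

If $j<j^*$, then at each of these times $\ell_{j+1}$ is nonnegative and increases by at least $M_j/2-N\ge M_j/4$. Consequently

$$\frac{M_{j+1}}{8N}\ge\Big(\frac{M_j}{8N}\Big)^2.$$

By induction,

$$\log_2\log_2t_j\ge j-j_0\qquad(j_0\le j\le j^*).\tag{4.4}$$

The front $m_k$ is nondecreasing up to time $t_{j^*}$. For the given $k(n)$, the bounds (4.3) and (4.4) therefore show that both $m_k/N$ and $m_{k+1}/N$ tend to $\kappa+s$. By (4.1), $\xi^k$ and $S\xi^k$ tend to $I_{\kappa+s}$. Lemma 1 now gives $\mathcal E(p^k)\to(d-s)^2$. □

**Lemma 3** *For large $N$ and all $k\ge1$, (4.1) holds. If $m_k\le j\le j^*$, then $m_{k+1}\ge m_k$ and (4.2) holds.*

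**Proof** By (2.4), $S$ preserves nonincreasing vectors. Since $J(\xi^k)\le J(\xi^0)$, Lemma 1 gives $F(\xi^k)\le1/2-c$, and hence $\|\xi^k-\pi\|\ge c$, for every $k\ge0$. As $\|\xi^k-\pi\|\le2\pi(1-\pi)$, the mean $\pi$ stays away from 0 and 1.

The function $\Gamma(y)=\int_0^y(\xi^k-\pi)$ is concave, vanishes at 0 and 1, and has maximum $\|\xi^k-\pi\|/2$. Therefore

$$w\ge4(\xi^--\xi^+)=\frac{4\Gamma(y)}{y(1-y)}\ge4\max\Gamma\ge c.$$

This proves the first part of (4.1). The second follows by summing a geometric series.

Fix $k\ge1$ and omit it from the notation. Put $A_i=\sum_{l\ge i}\xi_l=N\pi a_i$. We have $|N\pi-m|\le C$, so $cN\le m\le(1-c)N$. For $i<m$,

$$b_i=O(1/N),\qquad |A_i-(m-i)|\le C,\qquad A_i\ge(m-i)/2.$$

Thus $v_i=\log\frac m{m-i}+O(\frac1{m-i})$, and Stirling's formula gives $\sum_{i<m}v_i=m+O(\log N)$. In the same way, $\sum_{i>m}\bar v_i=N-m+O(\log N)$. Hence

$$G:=\operatorname{logit}\pi-\sum_{i<m}v_i+\sum_{i>m}\bar v_i=N-2m+O(\log N).$$

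If $m\le j^*$, then $\varepsilon N\le G\le N$. Since $\lambda_{m-1}=G+\bar v_m>0$, the front does not retreat. For $j\ge m$, (2.1) gives

$$\ell_j^{k+1}=\sum_{i=m}^jv_i+\sum_{i=m+1}^j\bar v_i-G.$$

For $m\le i\le j^*$, we have $\frac12e^{-\ell_i}\le A_i\le Ce^{-\ell_i}$ by (4.1), and $1-b_i\ge1-i/N\ge1/2$. For large $N$ this implies

$$\ell_i\le v_i\le\ell_i+\log2N.$$

For $i>m$, we have $b_i\ge1/(2N)$, so $0\le\bar v_i\le\log2N$. Substitution proves (4.2). □

Theorems 1 and 2 together give the separation.

**Corollary 3** *Let $f$ be admissible and not balanced, and let $0<\varepsilon<d^2$. For all large $n$, the flow reaches excess $\varepsilon$ within a time independent of $n$. From the same initial state, the number of EM iterations needed is*

$$2^{2^{(d-\sqrt\varepsilon+o(1))n}}.$$

For example, take the two-valued profile of Theorem 1 with $x_0=1/4$ and $\delta$ small. Then (3.5), with $s=0$ and $h=\delta$, gives $d>1/5$. For large $n$, reaching excess $1/100$ takes bounded time along the flow and more than $2^{2^{n/10}}$ iterations of EM.

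## 5 Other Related Topics

The advantage in Corollary 3 cannot be seen by linearization. This follows from the standard comparison of simultaneous and alternating relaxation.

For any Boltzmann machine, consider an interior minimum of $K$ on $B\times E_Q$ with positive definite Hessian. Choose e-affine coordinates on $B$ and m-affine coordinates on $E_Q$, orthonormal for the Fisher metrics at that point. The Hessian has the form

$$\begin{pmatrix}I&-R\\-R^{\mathsf T}&I\end{pmatrix},$$

where $R$ has operator norm $\varrho<1$. The slowest mode of the linearized flow decays as $e^{-(1-\varrho)t}$. The Jacobian of EM is $RR^{\mathsf T}$, so its slowest mode decays as $\varrho^{2k}\le e^{-2(1-\varrho)k}$.

Near such a minimum, one EM iteration is therefore worth at least two units of flow time. The expectation of [5] fails for these local rates, although it holds for the global problem studied above.

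## 6 Conclusions

We compared the two body dynamics with EM for one hidden unit, unconnected visible units, Guttman data and monotone initial profiles. For large machines, the flow reduces to an equation for a single front, and the worst-case decay exponent of its excess is 4. Under EM the front also moves toward the optimum, but the time is roughly squared for each data point it passes.

Our estimates for the flow concern continuous time, and do not bound the cost of numerical integration. We have not treated random initial states or machines with connections among the visible units.
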